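# Inapproximability of OSPF Weight Setting Using Two Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Open Shortest Path First (OSPF) protocol, an operator steers traffic by choosing link weights. Packets follow shortest paths, and ties are split evenly. Fortz and Thorup proved that it is NP-hard to choose weights that approximately minimize a sum of congestion costs in a directed network. Their proof rests on Håstad's inapproximability results for satisfiability.

We give a short proof that uses only ordinary NP-completeness and needs only two demands. Suppose link costs are nonnegative, traffic costs at most α per unit up to capacity, and an overloaded link pays at least α per unit of capacity plus β per unit of excess, where β ≥ 9α > 0. We show that approximation within a factor β/(9α) is NP-hard, whether the weights are unbounded or bounded by any fixed integer greater than 1. This contains the theorem of Fortz and Thorup, and raises the factor for their concrete cost function from 3.1 to 10.

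**Keywords:** traffic engineering, shortest path routing, hardness of approximation

## 1. Introduction

An internet service provider that wants to relieve congestion without buying capacity has to move traffic onto other routes. With shortest path routing, it can do this only indirectly, through the link weights, and one set of weights must serve all destinations. The weights are commonly tuned by heuristics such as the local search of Fortz and Thorup [7], who justified this approach by a hardness of approximation theorem. The purpose of this paper is to give that theorem an elementary proof.

### 1.1. The general routing problem

An instance consists of a directed network $G=(N,A)$, arc capacities $c_a>0$, and demands $D(s,t)\ge 0$ between pairs of nodes. A routing sends $D(s,t)$ units of flow from $s$ to $t$ for every pair. The total flow on an arc $a$ is its *load* $l_a$, and the routing is charged $\sum_{a\in A}\Psi_a(l_a)$ for given nonnegative cost functions $\Psi_a$. Loads may exceed capacities, at a price.

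The concrete cost function $\Phi_a$ of [7] is continuous and piecewise linear, with $\Phi_a(0)=0$. Its successive slopes are

$$1,\ 3,\ 10,\ 70,\ 500,\ 5000,\qquad\text{with breakpoints at}\qquad l_a/c_a=\tfrac13,\ \tfrac23,\ \tfrac9{10},\ 1,\ \tfrac{11}{10}. \tag{1}$$

### 1.2. The OSPF weight setting problem

A *weight setting* gives each arc a positive integer weight of at most $w_{\max}$. It determines a routing: each node divides its flow for a destination equally among its outgoing arcs that start shortest paths to that destination. The *OSPF weight setting problem* asks for a weight setting whose routing has minimum cost.

The protocol has $w_{\max}=65{,}535$, while theoretical work often takes $w_{\max}=\infty$. We cover both readings. Throughout, $w_{\max}$ is any fixed element of $\{2,3,\dots\}\cup\{\infty\}$.

### 1.3. Our results

The question we address is: *Does the inapproximability of OSPF weight setting, with costs summed over the arcs, require probabilistically checkable proofs?*

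It does not. We prove the general hardness theorem of [7, Theorem 4] with a larger factor, on instances with one source and two destinations. For finite $w_{\max}$ we start from 3SAT. For $w_{\max}=\infty$ we start from the directed two disjoint paths problem. The NP-completeness of these two problems is all that we quote.

### 1.4. Technical contributions

When costs are summed, one overloaded arc hardly matters. A reduction that assigns a small part of the traffic to each clause therefore needs many violated clauses, which is why [7] starts from a gap version of satisfiability.

We instead let all the traffic depend on a single decision. The source has just two ways out, each a long path. Their capacities are respected only if the two destinations rank the two paths differently. It is NP-hard to tell whether the weights in the rest of the network can arrange this. If they cannot, one of the long paths is overloaded from end to end, and this creates the gap.

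### 1.5. Related work

The only earlier proof of the theorem that we know of is that of Fortz and Thorup [7, Appendix A], obtained partly with Johnson and Papadimitriou. It uses a version of Håstad's theorem [12] in which every variable occurs equally often with each sign. It then treats five kinds of non-canonical flow by rerouting arguments. We need neither step. We do borrow from [7] the use of long paths to magnify costs, and the rescaling of capacities in Section 2.

Later work excludes every constant approximation factor for other objectives, such as max-utilization (Chiesa, Kindler and Schapira [4]) and throughput (Giroire, Pérennes and Tahiri [10]). Bley [2] proved polynomial inapproximability for max-utilization when shortest paths must be unique. Such factors are impossible for the cost function (1), where unit weights are within a factor 5000 of the optimum.

Deriving a gap from the two disjoint paths problem [8] is a known technique, used for example by Guruswami et al. [11] and by Shepherd and Vetta [13]. Exchanging parts of shortest paths is a standard way to show that no weights realize a given routing; see Broström and Holmberg [3]. Encoding truth assignments and clauses by choices along paths is also classical [6, 9], and the construction of Bang-Jensen et al. [1] has one path for the variables and one for the clauses. Our contribution is the two-demand network, together with the distance conditions that connect it to these ideas.

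### 1.6. Contents

The results are stated in Section 2 and proved in Section 3. Section 4 contains some closing remarks.

## 2. Complexity

We begin with the concrete cost function.

**Theorem 1.** *For the cost function (1) and any fixed $w_{\max}\in\{2,3,\dots\}\cup\{\infty\}$, approximating the OSPF weight setting problem within a factor 10 is NP-hard.*

This is a special case of the main theorem.

**Theorem 2.** *Fix constants $\beta\ge 9\alpha>0$ and $w_{\max}\in\{2,3,\dots\}\cup\{\infty\}$. Let the arc costs be any nonnegative functions with*

$$
\begin{aligned}
\Psi_a(l)&\le \alpha l &&\text{for } l\le c_a,\\
\Psi_a(l)&\ge \alpha c_a+\beta(l-c_a) &&\text{for } l>c_a .
\end{aligned}
$$

*Then approximating the OSPF weight setting problem within a factor $\beta/(9\alpha)$ is NP-hard, even with only two demands, which share their source.*

Theorem 4 of [7] assumes $\beta\ge52\alpha$ and gives the factor $0.72+\beta/(38\alpha)$. Under that assumption,

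$$\frac{\beta}{9\alpha}-\frac{\beta}{38\alpha}=\frac{29\beta}{342\alpha}>4,$$

so Theorem 2 implies it. Nonnegativity of the costs is implicit in [7].

**Proof that Theorem 2 implies Theorem 1.** Put $\bar c_a=\frac{11}{10}c_a$. By (1),

$$\Phi_a(\bar c_a)=\left(\tfrac13+1+\tfrac73+7+50\right)c_a=\tfrac{1820}{33}\,\bar c_a .$$

The function $\Phi_a$ is convex, vanishes at 0, and has slope 5000 beyond $\bar c_a$. With respect to the capacities $\bar c_a$, it therefore satisfies the hypotheses of Theorem 2 with $\alpha=1820/33$ and $\beta=5000$. These values give $\beta/(9\alpha)>10$. □

## 3. NP-hardness proofs

A *test graph* is a directed graph $H$ with four distinct nodes $u_1,u_2,t_1,t_2$ such that $t_1$ is reachable from $u_1$ and $t_2$ is reachable from $u_2$. Given a weight setting on $H$, let $d_{ij}$ be the distance from $u_i$ to $t_j$. Thus $d_{11}$ and $d_{22}$ are finite, while $d_{12}$ and $d_{21}$ may be infinite. Consider two mutually exclusive properties of $H$:

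- **(Y)** Some weight setting has $d_{11}\le d_{21}$ and $d_{22}<d_{12}$.
- **(N)** Every weight setting has $d_{12}+d_{21}\le d_{11}+d_{22}$.

**Lemma 3.** *For each fixed $w_{\max}\in\{2,3,\dots\}\cup\{\infty\}$, it is NP-hard to distinguish test graphs satisfying (Y) from test graphs satisfying (N).*

We first derive Theorem 2 from the lemma. We then prove the lemma, for unbounded weights in Section 3.2 and for bounded weights in Section 3.3.

### 3.1. The gap

**Proof of Theorem 2.** Let $H$ be a test graph with $n$ nodes, and give its arcs capacity 8. Add a new source $s$ and, for $i=1,2$, a path $R_i$ of $8n$ arcs from $s$ to $u_i$ through new nodes. The arcs of $R_1$ have capacity 2 and those of $R_2$ have capacity 7. The demands are $D(s,t_1)=2$ and $D(s,t_2)=6$; see Figure 1.

```
        R1: 8n arcs of capacity 2    +-------------+
     +------------------------------>| u1       t1 |  demand 2
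  s -+                               |      H      |
     +------------------------------>| u2       t2 |  demand 6
        R2: 8n arcs of capacity 7    +-------------+
```

*Figure 1.* The network built from a test graph $H$.

*Suppose that (Y) holds.* Use the weights from (Y) on $H$, and weight 1 on all other arcs. Since $d_{22}<d_{12}$, the 6 units for $t_2$ all take $R_2$. Since $d_{11}\le d_{21}$, the 2 units for $t_1$ either take $R_1$ or split evenly. So $R_1$ carries at most 2 units and $R_2$ at most 7. There are only 8 units in all, and they travel along simple paths of fewer than $9n$ arcs. Hence no arc is overloaded, and the cost is less than $72\alpha n$.

*Suppose that (N) holds.* We claim that every weight setting overloads $R_1$ or $R_2$ by at least one unit. If any flow for $t_2$ takes $R_1$, then by even splitting at least 3 units do, and the claim holds. Otherwise, writing $r_i$ for the weight of $R_i$, we have

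$$r_2+d_{22}<r_1+d_{12}.$$

Add the inequality in (N), all of whose terms are finite, and cancel $d_{12}+d_{22}$. This gives

$$r_2+d_{21}<r_1+d_{11}.$$

So the flow for $t_1$ also avoids $R_1$, and $R_2$ carries all 8 units. This proves the claim.

An overload of at least one unit on either path costs at least

$$8n\beta=\frac{\beta}{9\alpha}\cdot 72\alpha n .$$

A $\beta/(9\alpha)$-approximation algorithm therefore returns weights without such an overload under (Y), whereas no such weights exist under (N). The loads on $R_1$ and $R_2$ can be found by a shortest path computation, so the algorithm distinguishes (Y) from (N). The theorem follows from Lemma 3. □

### 3.2. Unbounded weights

**Proof of Lemma 3 for $w_{\max}=\infty$.** The following problem is NP-complete [8]: given a directed graph $H$ and distinct nodes $u_1,u_2,t_1,t_2$, decide whether there are node-disjoint paths $P_1$ from $u_1$ to $t_1$ and $P_2$ from $u_2$ to $t_2$. We may assume that $H$ is a test graph, as the answer is otherwise no. Let $n$ be its number of nodes.

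If the paths exist, give their arcs weight 1 and all other arcs weight $n$. Then $d_{11},d_{22}<n\le d_{12},d_{21}$, so (Y) holds.

If they do not exist, take any weight setting. A shortest path from $u_1$ to $t_1$ must meet a shortest path from $u_2$ to $t_2$. Exchanging their tails at a common node gives walks from $u_1$ to $t_2$ and from $u_2$ to $t_1$ of total weight $d_{11}+d_{22}$. So (N) holds. □

### 3.3. Bounded weights

Here we use the same exchange argument, but the two paths are joined by shortcuts whose weight cannot be made large.

**Proof of Lemma 3 for $w_{\max}=k<\infty$.** We reduce from 3SAT [5]. Take a formula with variables $x_1,\dots,x_p$ and clauses $C_1,\dots,C_q$. We form two sequences of layers, and give each node in them a *height* $h$.

- The *variable layers* are $\{u_1\},\{x_1,\bar x_1\},\dots,\{x_p,\bar x_p\},\{t_1\}$, at heights $0,k,\dots,kp,k(p+1)$.
- The *clause layers* are $\{u_2\},C_1,\dots,C_q,\{t_2\}$, at heights $0,k(p+1),\dots,k(p+q),k(p+q+1)$. Here layer $C_j$ has a new node for each literal of that clause.

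We connect these nodes by *links*, which are directed paths through new nodes. The *rise* of a link from $y$ to $z$ is $\rho=h(z)-h(y)$. There are two kinds of link.

- An *ordinary link* has $\rho$ arcs. There is one from each node of a layer to each node of the next layer in the same sequence.
- A *shortcut* has $\rho/k$ arcs. There is one from $u_2$ to $t_1$, and one from each literal in the variable layers to each occurrence of its negation in the clause layers.

All rises are positive multiples of $k$, so this defines a test graph $H$ of polynomial size. Under any weight setting, *an ordinary link weighs at least its rise, and a shortcut weighs at most its rise.*

A path from $u_1$ to $t_1$ uses only ordinary links, and selects a truth assignment. A path from $u_2$ to $t_2$ uses only ordinary links, and selects one literal from each clause.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment, and let $P_i$ be a path from $u_i$ to $t_i$ that selects only true literals, for $i=1,2$. Give weight 1 to the arcs of $P_1$ and $P_2$, and weight $k$ to all others. The shortcuts and the links of $P_1$ and $P_2$ now weigh exactly their rise. All other links weigh more than their rise, since $k\ge2$. Hence

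$$d_{11}=d_{21}=h(t_1),\qquad d_{22}=h(t_2).$$

A path from $u_1$ to $t_2$ of weight at most $h(t_2)$ would have to follow $P_1$, take a shortcut, and then follow $P_2$. But no shortcut joins two true literals. So $d_{12}>d_{22}$, and (Y) holds.

*Suppose that the formula is unsatisfiable.* Take any weight setting $w$, and let $P_i$ be a shortest path from $u_i$ to $t_i$. The assignment selected by $P_1$ falsifies some clause, so $P_2$ selects a false literal $z$. Its negation $y$ lies on $P_1$, and there is a shortcut from $y$ to $z$. This shortcut and the one from $u_2$ to $t_1$ give

$$d_{12}\le w(P_1[u_1,y])+h(z)-h(y)+w(P_2[z,t_2]),\qquad d_{21}\le h(t_1).$$

Since $P_1$ and $P_2$ consist of ordinary links, we also have

$$h(t_1)-h(y)\le w(P_1[y,t_1]),\qquad h(z)\le w(P_2[u_2,z]).$$

Adding these four inequalities yields $d_{12}+d_{21}\le w(P_1)+w(P_2)=d_{11}+d_{22}$. So (N) holds. □

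## 4. Conclusion

We have seen that the inapproximability of OSPF weight setting with summed costs already arises from two demands choosing between two paths. The reduction in [7] treats all weight ranges at once, while ours uses Section 3.2 or Section 3.3 according to the range. For bounded weights, including the 16-bit weights of the protocol, it relies on nothing beyond the NP-completeness of 3SAT.

The dependence on $\beta/\alpha$ in Theorem 2 has the right order. The function $\Psi_a(l)=\alpha l+(\beta-\alpha)\max\{0,l-c_a\}$ satisfies the hypotheses and lies between $\alpha l$ and $\beta l$. Unit weights minimize $\sum_a l_a$, so for this function they are within a factor $\beta/\alpha$ of the optimum. We have not tried to optimize the constant 9, and we leave open the exact threshold between $\beta/(9\alpha)$ and $\beta/\alpha$.
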